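# Reading All the Dependencies from a Bayesian Network: A Complete Graphical Criterion and Its Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a graphical criterion that identifies exactly the dependencies shared by all the discrete probability distributions for which a directed acyclic graph $G$ is a minimal independence map. It applies to every such graph and every statement $X \not\perp Y \mid Z$, and it assumes neither faithfulness, weak transitivity nor strict positivity. We prove that deciding whether a dependence is shared is PSPACE-complete, even when $Z$ is a single variable. We also give an algorithm that decides it in time $2^{\min(|X|,|Y|)}n^{O(1)}$ for $n$ nodes. Finally, we determine the dependencies shared by all the graphoids with a given minimal undirected independence map.

**Keywords:** Bayesian networks, conditional dependence, causal minimality, graphoids, computational complexity

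## 1. Introduction

The graph $G$ of a Bayesian network is, in the definition of Pearl (1988), a minimal directed independence map of a probability distribution. It thus makes two assertions: the missing edges are unnecessary, and the edges present are necessary. The independencies that follow from the first assertion are those given by d-separation (Pearl, 1988; Meek, 1995). In this paper, we determine the dependencies that follow from the two together.

Earlier criteria for reading dependencies rest on further assumptions. Bouckaert (1995) treats graphoids. Peña et al. (2009) treat undirected maps of weakly transitive graphoids, and Peña (2007, 2010) treats polytrees under similar assumptions. In this line of work, a criterion is called complete if it reads whatever certain inference rules derive. Peña et al. (2009) single out a stronger requirement, namely to read every dependence shared by all the models with the given graph. They leave this open for Bouckaert's criterion and for their own, and they name directed graphs as the next target.

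We meet the stronger requirement for all directed acyclic graphs (DAGs) and all discrete distributions. The result describes what can be concluded from a causal graph when faithfulness is replaced by causal minimality (Spirtes et al., 1993). It covers networks with logical or deterministic mechanisms, where the assumptions above can fail.

It is not obvious that the problem is even decidable. It asks whether a DAG and one additional independence make some edge redundant, and the general implication problem for two DAGs is undecidable (Li, 2024). We show that it is decidable and find its exact complexity.

Section 2 fixes the notation. Section 3 introduces hulls, the sets on which the criterion is built. Section 4 uses them to read the independencies that an additional independence creates. Section 5 presents the criterion and proves it sound and complete. Section 6 gives the algorithm and the complexity result. Section 7 treats undirected graphs, and Section 8 discusses related work and limitations.

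## 2. Preliminaries

Lower-case letters denote nodes, which we identify with random variables. Upper-case letters denote sets of nodes, and bold letters denote states. Sample spaces are finite but not prescribed, and probabilities may be zero. A *version* of a conditional distribution is any conditional probability table that agrees with it wherever the conditioning event has positive probability. The chain rule holds with any choice of versions. Every distribution satisfies symmetry, decomposition, weak union and contraction. A *graphoid* is an independence model that satisfies these and intersection (Pearl, 1988).

A distribution $p$ *factorizes* according to a DAG $G$ if $p=\prod_v q(v\mid Pa(v))$ for some conditional probability tables $q$. We call $G$ a *minimal directed independence (MDI) map* of $p$ if, in addition, $i\not\perp j\mid Pa(j)\setminus i$ for every edge $i\to j$. Equivalently, no edge can be deleted without losing the factorization.

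Fix $G$ and three disjoint sets $X$, $Y$ and $Z$. The nodes in $O=X\cup Y\cup Z$ are *observed*, and the others are *hidden*. The sets $X$ and $Y$ are the two *sides*. We write $S$ for either side and $\bar S$ for the other. An edge is *crossing* if it has one end in each side.

For $B\subseteq O$, let $An(B)$ consist of $B$ and its observed ancestors. Put $A=An(Z)$. We order $O$ so that ancestors precede descendants and the nodes of $A$ come first. The notations $D_{\le v}$ and $D_{<v}$ refer to this order.

For $v\in O$, let $H(v)$ be the set of hidden nodes that have a directed path to $v$ on which only $v$ is observed. Let $P(v)$ be the set of observed parents of the nodes in $H(v)\cup\{v\}$. Extend $H$ and $P$ to sets by taking unions, and put $D^+=D\cup P(D)$. Note that $P(A)\subseteq A$.

Write $u\leftrightarrow v$ if $H(u)\cap H(v)\neq\emptyset$. The words *connected* and *component*, applied to $D\subseteq O$, always refer to the relation $\leftrightarrow$ restricted to $D$. Following Tian and Pearl (2002), let

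$$Q[D]=\sum_{H(D)}\ \prod_{v\in D\cup H(D)}q(v\mid Pa(v)).$$

This is a function of $D^+$. It has three standard properties, which follow directly from the definition.

- **(Q1)** $Q[D]$ is the product of $Q[C]$ over the components $C$ of $D$.
- **(Q2)** If $v\in D\setminus P(D)$, then $\sum_v Q[D]=Q[D\setminus v]$.
- **(Q3)** If $P(D)\subseteq D$, then $Q[D]=p(D)$.

## 3. Hulls

Suppose that $X\perp Y\mid Z$. Information about one side that is not contained in $Z$ can then pass through the other side only if it is masked by hidden randomness. Informally, the hull of $B\subseteq S$ consists of the nodes that can take part in carrying such information to $B$.

The *rank* of $B$ is zero if $B\subseteq A$. Otherwise, it is the position of the last node of $B$.

**Definition 1** *Let $B\subseteq S$. If $B$ has rank zero, its hull is $\Phi(B)=A$. Otherwise, $\Phi(B)$ is the largest set $D$ with $A\subseteq D\subseteq A\cup An(B)$ such that*

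*(a) $D\cap S\subseteq A\cup B\cup P(D)$, and*

*(b) $C\cap\bar S\subseteq\Phi(P(C)\cap\bar S)$ for every component $C$ of $D$.*

*Put $F(B)=\Phi(B)\cap S$. A set $T\subseteq S$ is closed if $F(T)=T$.*

The sets $P(C)\cap\bar S$ have smaller rank than $B$. By induction on the rank, $\Phi$ is well defined and monotone. Indeed, $A$ satisfies (a) and (b). Components only grow under unions, so monotonicity at smaller ranks shows that the union of two sets satisfying (a) and (b) satisfies them too. Finally, enlarging $B$ only weakens the requirements.

**Lemma 2** *Let $B,B',T,T'\subseteq S$.*

1. *Every $D$ with $A\subseteq D\subseteq O$ that satisfies (a) and (b) is contained in $\Phi(B)$.*
2. *$F(B)=(A\cup B\cup P(\Phi(B)))\cap S$.*
3. *If $B'\subseteq F(B)$, then $\Phi(B')\subseteq\Phi(B)$. Thus $\Phi(F(B))=\Phi(B)$, and $F(B)$ is closed.*
4. *If $T$ is closed and $v\in O\setminus A$, then $T_{\le v}$ is closed.*
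5. *If $T'\subsetneq T$ are closed, then there is some $v\in T\setminus T'$ such that $v\notin P(\Phi(T))$ and $T\setminus v$ is closed.*

**Proof** (1) By (a) and (b), every node of $D\setminus(A\cup B)$ has a proper descendant in $D$, which is again outside $A$. Repeating this, we reach $B$. Hence $D\subseteq A\cup An(B)$.

(2) One inclusion is (a). For the other, adding a node of $(B\cup P(\Phi(B)))\cap S$ to $\Phi(B)$ preserves (a) and (b).

(3) The set $\Phi(B)\cup\Phi(B')$ satisfies (a) and (b) for $B$.

(4) We have $F(T_{\le v})\subseteq T\cap(A\cup An(T_{\le v}))=T_{\le v}$.

(5) If $T\setminus T'\subseteq P(\Phi(T))$, then $\Phi(T)$ satisfies (a) and (b) for $T'$. This gives the contradiction $T\subseteq F(T')=T'$. So some $v\in T\setminus T'$ is outside $P(\Phi(T))$. It is also outside $A$, because $A\cap S\subseteq T'$. Now $F(T\setminus v)\subseteq T$ by monotonicity, and $v\notin F(T\setminus v)$ by part 2. ■

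By (b) and Lemma 2(2), every component $C$ of $\Phi(B)$ satisfies

$$C^+\cap S\subseteq F(B),\qquad C^+\cap\bar S\subseteq F(P(C)\cap\bar S).\tag{1}$$

## 4. Reading Independencies

We now prove that adding $X\perp Y\mid Z$ to $G$ yields a local Markov property on every closed set. The proof sums out nodes one at a time, in the manner of Tian and Pearl (2002). The additional independence lets us remove nodes that could not be removed on the basis of $G$ alone.

**Theorem 3** *Let $p$ factorize according to $G$ and satisfy $X\perp Y\mid Z$. Let $T\subseteq S$ be closed, with last node $t\notin A$. Let $C$ be the component of $t$ in $\Phi(T)$.*

1. *$p(t\mid (A\cup T\cup C^+)\setminus t)=p(t\mid C^+\setminus t)$ wherever the left-hand side is defined.*
2. *Let $Z\subseteq Z^*\subseteq A$ and $N\subseteq\bar S$. For each state $\mathbf z$ of $Z^*$ with $p(\mathbf z)>0$, choose a state $\mathbf y_{\mathbf z}$ of $(C^+\cap\bar S)\setminus Z^*$ with $p(\mathbf y_{\mathbf z}\mid\mathbf z)>0$. Substituting $\mathbf y_{\mathbf z}$ in any version of $p(t\mid C^+\setminus t)$ gives a version of $p(t\mid T\setminus t,Z^*,N)$. This version involves only $Z^*\cup(C^+\cap S)$.*

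**Proof** Part 2 follows from part 1. By weak union, $X\setminus Z^*\perp Y\setminus Z^*\mid Z^*$. So, given $\mathbf z$, we may drop $N\setminus Z^*$ from the conditioning event and add $\mathbf y_{\mathbf z}$ to it. The resulting event has positive probability, and by (1) its set of nodes lies between $C^+\setminus t$ and $(A\cup T\cup C^+)\setminus t$.

We prove part 1 by induction on the position of $t$. Assume that $S=X$.

Call a pair $(E,D)$ with $D^+\subseteq E\subseteq O$ *regular* if

$$p(u\mid E_{<u})=Q[D_{\le u}]\,/\,Q[D_{<u}]\quad\text{for all }u\in D,\text{ whenever }p(E_{<u})>0.\tag{2}$$

In that case

$$p(E)=Q[D]\prod_{u\in E\setminus D}k_u\tag{3}$$

for any versions $k_u$ of $p(u\mid E_{<u})$. This follows by induction on the initial segments of $E$. States of probability zero cause no difficulty, because $Q[D_{\le u}]\le Q[D_{<u}]$ by (Q2). Conversely, suppose that (3) holds for some conditional probability tables $k_u$ of $u$ given $E_{<u}$. Summing out the last nodes and dividing then gives (2). By (Q1), a regular pair remains regular when $D$ is replaced by one of its components.

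We construct a decreasing sequence of pairs with the following properties.

- **(I1)** $A\cup T\subseteq E\subseteq O_{\le t}$, and $E\cap X$ and $E\cap Y$ are closed.
- **(I2)** $(E,D)$ is regular, $D$ is connected, and $t\in D$.
- **(I3)** Every component of $\Phi(E\cap X)$ or $\Phi(E\cap Y)$ that meets $D$ is contained in $D$.

Start with $E=O_{\le t}$, and let $D$ be the component of $t$ in $E$. Both hulls are contained in $E$, which gives (I1) and (I3). The pair $(E,E)$ is regular by (Q3), which gives (I2).

Given $(E,D)$, put $B_X=T\cup(P(D)\cap X)$ and $B_Y=P(D)\cap Y$. Then $F(B_X)\subseteq E\cap X$ and $F(B_Y)\subseteq E\cap Y$. Suppose that the inclusion is strict for some side $S_0$. Lemma 2(5) gives a node $v\in E\cap S_0$ such that $(E\cap S_0)\setminus v$ is closed and

$$v\notin A\cup T\cup P(D)\cup P(\Phi(E\cap S_0)).$$

We claim that $(E\setminus v,D\setminus v)$ is regular. If $v\notin D$, then the right-hand side of (2) does not involve $v$, and the claim follows by averaging over $v$.

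If $v\in D$, we show that the tables in (3) can be chosen so that none involves $v$. For $u\in A$, the table $k_u$ involves only $A$. Any other $u\in E\setminus D$ precedes $t$ and lies in some side $S_u$. Let $C_u$ be its component in the hull of the closed set $(E\cap S_u)_{\le u}$. By the induction hypothesis with $Z^*=A$, we can choose $k_u$ to involve only $A\cup(C_u^+\cap S_u)$. If this set contained $v$, we would have $S_u=S_0$ and $v\in C_u$. A component of $\Phi(E\cap S_0)$ would then contain both $v\in D$ and $u\notin D$, contrary to (I3). We can therefore sum (3) over $v$, and (Q2) proves the claim.

Let $E'=E\setminus v$, and let $D'$ be the component of $t$ in $D\setminus v$. The new pair satisfies (I1) and (I2). For (I3), let $C'$ be a component of $\Phi(E'\cap S_1)$ that meets $D'$, where $S_1$ is either side. Monotonicity and (I3) for the old pair give $C'\subseteq D$. Hence $P(C')\subseteq P(D)\subseteq E'$. Since both sides of $E'$ are closed, (1) gives $C'\subseteq E'$. Thus $C'$ is a connected subset of $D\setminus v$, and so $C'\subseteq D'$.

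The sequence ends with $E\cap X=F(B_X)$ and $E\cap Y=F(B_Y)$. Consider $D^*=D\cup\Phi(B_X)$. It satisfies (b), because $D$ is connected and $D\cap Y\subseteq F(P(D)\cap Y)$. It satisfies (a) for $T$, because

$$D^*\cap X=F(B_X)\subseteq A\cup T\cup P(D^*).$$

Hence $D^*\subseteq\Phi(T)$. It follows that $E\cap X=T$ and $D\subseteq C$, and then (I3) gives $D=C$. By (2), $p(t\mid E\setminus t)$ is a function of $C^+$. Since $E$ contains $A\cup T\cup C^+$, part 1 follows. ■

## 5. Reading Dependencies

Consider a crossing edge $i\to j$ with $Pa(j)\subseteq O$, and put $W=Pa(j)\setminus i$. The sets defined next depend on $W$. Informally, they record the nodes that can share with $Z$ some information that is unknown to $W$.

Let $K$ be the smallest set that contains $Z\setminus W$ and obeys this rule:

> If $C$ is a component of $A$ and $C^+$ meets $K$, then $C^+\setminus W\subseteq K$.

For $B\subseteq S$ of rank zero, put $L(B)=K$. For $B$ of positive rank, let $L(B)$ be the smallest set that contains $K$ and obeys this rule:

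> If $C$ is a component of $\Phi(B)$ and $C^+$ meets $L(B)\cup L(P(C)\cap\bar S)$, then $(C^+\cap S)\setminus W\subseteq L(B)$.

This is again a recursion on the rank. Note that the second rule also holds at rank zero, and that $L(B)$ never meets $W$.

**Definition 4** *An edge $i\to j$ with $i\in S$ and $j\in\bar S$ is bare if $Pa(j)\subseteq O$ and $i\notin L(Pa(j)\cap S)$. The statement $dep(X,Y\mid Z)$ holds if $G$ has a bare edge.*

**Example 1** *Let $X=\{i,u,w\}$, $Y=\{r,j\}$ and $Z=\{z\}$. Let $G$ contain $z\to u\to r\to w\to j$, $i\to u$ and $i\to j$. Consider the edge $i\to j$, so that $W=\{w\}$.*

*Suppose first that $r$ and $w$ have one hidden parent each, and that these are distinct roots. Then $\Phi(\{i,w\})=\{z,i,w\}$, and the only component $C$ with $i\in C^+$ is $\{i\}$. The edge is bare, so $dep(X,Y\mid Z)$ holds.*

*Suppose instead that $r$ and $w$ share a single hidden parent $h$. The hull now contains $r$ and $u$. Since $\{u\}^+$ contains $z$ and $i$, the edge is not bare. Indeed, let $z$, $i$ and $h$ be independent fair bits, and put $u=z+i$, $r=u+h$, $w=r+h$ and $j=i+w$ modulo 2. Then $G$ is an MDI map and $j=z$. Moreover, $r$ is independent of $X\cup Z$, so $X\perp Y\mid Z$.*

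We first prove that $dep$ is sound.

**Theorem 5** *Let $p$ factorize according to $G$ and satisfy $X\perp Y\mid Z$. Then $i\perp j\mid Pa(j)\setminus i$ for every bare edge $i\to j$. Consequently, if $dep(X,Y\mid Z)$ holds, then $X\not\perp Y\mid Z$ in every distribution of which $G$ is an MDI map.*

**Proof** Put $Z^*=K\cup(A\cap W)$. Then $Z\subseteq Z^*\subseteq A$, so

$$X\setminus Z^*\perp Y\setminus Z^*\mid Z^*.\tag{4}$$

Fix a state $\mathbf w$ of $W$ with $p(\mathbf w)>0$. Call a state $\mathbf z$ of $Z^*$ *compatible* if $p(\mathbf z,\mathbf w)>0$. All the compatible states agree on $Z^*\cap W$. For a subset $B$ of either side $S$, put $R(B)=F(B)\setminus(W\cup L(B))$. We prove by induction on the rank that

$$p(R(B)\mid\mathbf w_{W\cap F(B)},\mathbf z)\ \text{ is the same for all compatible }\mathbf z.\tag{5}$$

Let $T=F(B)$ and $A_0=A\setminus Z^*$. The chain rule gives

$$p(T\setminus Z^*\mid\mathbf z)=p(A_0\cap S\mid\mathbf z)\prod_{t\in T\setminus A}p(t\mid T_{<t},\mathbf z).\tag{6}$$

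We write (6) as a product of factors. Each factor is assigned to a component $C$ of $\Phi(B)$ and, for fixed $\mathbf z$, involves only $C^+\cap S$.

First, $p(A)$ is the product of $Q[C_0]$ over the components $C_0$ of $A$. If $C_0^+$ meets $K$, then $C_0^+\subseteq Z^*$. Otherwise, $C_0^+\cap Z^*\subseteq W$. So $p(A_0\mid\mathbf z)$ is proportional to the product of the factors of the second kind, and it is the same for all compatible $\mathbf z$. By (4), we obtain $p(A_0\cap S\mid\mathbf z)$, up to a constant, by substituting in this product a fixed state of $A_0\cap\bar S$ of positive conditional probability. Assign each resulting factor to the component of $\Phi(B)$ that contains $C_0$. None of these factors depends on $\mathbf z$.

Second, let $t\in T\setminus A$, and let $C$ be its component in $\Phi(B)$. Its component in $\Phi(T_{\le t})$ is contained in $C$. We take the version of $p(t\mid T_{<t},\mathbf z)$ given by Theorem 3(2) and assign it to $C$.

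Now let $C$ be a component such that $C^+$ meets $R(B)$, and put $B'=P(C)\cap\bar S$. By the rule defining $L(B)$, the set $C^+$ misses $L(B)\cup L(B')$. By (1),

$$C^+\cap S\subseteq R(B)\cup W,\qquad C^+\cap\bar S\subseteq R(B')\cup W,\qquad C^+\cap Z^*\subseteq W.$$

If $C$ contains a node of $T\setminus A$, then $B'$ has smaller rank than $B$. By (5) for $B'$, some state of $(C^+\cap\bar S)\setminus Z^*$ has positive probability given every compatible $\mathbf z$. Use this common state in Theorem 3(2). Then no factor assigned to $C$ depends on $\mathbf z$.

After substituting $\mathbf w$, the product (6) therefore has the form $f\cdot g_{\mathbf z}$. Here $f$ involves only $R(B)$ and does not depend on $\mathbf z$, while $g_{\mathbf z}$ does not involve $R(B)$. Summing out the other nodes and normalizing proves (5).

Finally, let $S$ be the side of $i$, and take $B=Pa(j)\cap S$. Then $i\in R(B)$ and $W\cap F(B)=W\cap S$. By (4), $p(i\mid\mathbf w,\mathbf z)=p(i\mid\mathbf w_{W\cap S},\mathbf z)$. Since $\mathbf w$ was arbitrary, (5) gives $i\perp Z^*\setminus W\mid W$.

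Neither $i$ nor $j$ is in $Z^*$, because $j\in K$ would imply $i\in K\subseteq L(B)$. So (4) also gives $i\perp j\mid W\cup Z^*$. Contraction and decomposition yield $i\perp j\mid W$. ■

To prove completeness, we construct distributions from parity checks. All the sums below are modulo 2.

A *bit* is a binary variable located at an observed node. It is either *free* or an *output*. A *check* on a connected set $C$ is a formal sum of the following bits:

- one output located at each node of $C$, which the check *owns*;
- some *inputs*, each of which is a bit located in $P(C)$ or a free bit located in $C$.

A *system* is a finite set of bits and checks in which every output is owned by exactly one check. A *solution* is an assignment that makes every check zero. The state of an observed node is the tuple of its bits. The next lemma uses the cancelling keys of Chaum (1988).

**Lemma 6** *The uniform distribution on the solutions of a system is the marginal on $O$ of a distribution that factorizes according to $G$.*

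**Proof** Generate the free bits independently and uniformly. For each check, choose a spanning tree of its set $C$. For each tree edge $u\leftrightarrow v$, generate a new fair bit, called a key, at a node of $H(u)\cap H(v)$. Assign each input located in $P(C)$ to a node $d\in C$ such that it is located in $P(d)$. Assign each remaining input to its own node. Hidden nodes copy the keys and inputs along directed paths, so that they are available among the parents of the nodes that need them. Define the output at $d$ as the sum of its assigned inputs and the keys of its incident tree edges.

Every node is a function of its parents and its own randomness, so the distribution factorizes. Each key occurs twice in its check, so the bits form a solution. Conversely, a solution prescribes the sum of the keys at each node of $C$. These prescribed values add up to zero, so some choice of keys on the tree realizes them. Thus the linear map from free bits and keys to solutions is onto, and the distribution on solutions is uniform. ■

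A sum of bits is *pure* if it is located in $X\cup Z$ or in $Y\cup Z$. Given $W$, a set of checks is *good* if

- its linear span is spanned by pure sums,
- no free bit is located in $W$, and
- every check has zero or two free inputs.

Write $\mu\equiv\nu$ if $\mu+\nu$ is a sum of checks and of bits located in $Z$. The first condition is preserved when we add a check that is equivalent to a sum located in one side, because this enlarges the span by a pure sum.

An output $\omega_0$ at a node $v_0\in A$ can be *published* as follows. Choose $v_0,\dots,v_k$ with $v_k\in Z$ and $v_{l-1}\in P(v_l)$. For $1\le l\le k$, add a check $\omega_l+\omega_{l-1}$ on $\{v_l\}$ that owns a new output $\omega_l$. These checks have the same span as the pure sums $\omega_l+\omega_k$. So publishing preserves goodness and gives $\omega_0\equiv0$.

In the extensions below, each new output is owned by exactly one new check.

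**Lemma 7** *Let $B\subseteq S$, and consider a good set of checks. Suppose that either*

1. *$\mu$ is a sum of allowed inputs for a component $C_0$ of $\Phi(B)$, contains zero or two free bits, and is equivalent to a sum located in $S$; or*
2. *$\mu$ is an output located in $F(B)$.*

*Then the set has a good extension in which $\mu$ is equivalent to a sum of outputs located in $B$.*

**Proof** We use induction on the rank. Case 2 reduces to case 1 by Lemma 2(2). If $\mu$ is located in $A$, publish it. If it is located in $B$, there is nothing to do. Otherwise it is an allowed input for some component.

For case 1, create an output $\omega_d$ at every $d\in\Phi(B)$. For each component $C$, we build a check $\chi_C$ that owns these outputs on $C$. Make $\mu$ an input of $\chi_{C_0}$, and treat each $d\in C$ as follows.

- If $d\in A$, publish $\omega_d$.
- If $d\in\bar S\setminus A$, then $d\in F(P(C)\cap\bar S)$ by (b). The induction hypothesis gives an extension with $\omega_d\equiv\gamma_d$, where $\gamma_d$ is a sum of outputs located in $P(C)\cap\bar S$. Make $\gamma_d$ an input of $\chi_C$.
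- If $d\in S\setminus(A\cup B)$, then $d\in P(C')$ for some component $C'$ by (a). Make $\omega_d$ an input of one such $\chi_{C'}$.

Each $\chi_C$ is equivalent to a sum located in $S$, so adding these checks preserves goodness. In their total, the outputs of the three kinds above vanish or cancel up to equivalence. Hence $\mu\equiv\sum_{d\in B\setminus A}\omega_d$. ■

**Lemma 8** *Let $B\subseteq S$, and let $\beta$ be a new free bit at $v\in L(B)$. Every good set of checks has a good extension in which $\beta$ is equivalent to a sum of outputs located in $B$.*

**Proof** For $v\in K$, we obtain $\beta\equiv0$ by induction on the construction of $K$. This is immediate if $v\in Z$. Otherwise, there is a component $C$ of $A$ such that $C^+$ contains $v$ and a node $v'$ added to $K$ earlier. Create a free bit $\beta'$ at $v'$, and extend so that $\beta'\equiv0$. Add a check on $C$ with inputs $\beta$ and $\beta'$, and publish its outputs. The check is equivalent to $\beta$, so goodness is preserved and $\beta\equiv0$.

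For the other nodes, we use induction on the rank of $B$ and then on the construction of $L(B)$. Let $v$ be added because of a component $C$ and a node $v'\in C^+$. Create a free bit $\beta'$ at $v'$.

If $v'$ was added to $L(B)$ earlier, extend so that $\beta'\equiv\gamma'$, a sum of outputs located in $B$. Apply Lemma 7 to $C$ and $\mu=\beta+\beta'$, which is equivalent to the sum $\beta+\gamma'$ located in $S$. Adding $\gamma'$ to the resulting sum of outputs gives the claim.

If $v'\in L(P(C)\cap\bar S)$, extend so that $\beta'\equiv\gamma'$, a sum of outputs located in $P(C)\cap\bar S$. Apply Lemma 7 to $C$ and $\mu=\beta+\beta'+\gamma'$, which is equivalent to $\beta$. ■

We can now prove that $dep$ is complete.

**Theorem 9** *If $dep(X,Y\mid Z)$ does not hold, then $G$ is an MDI map of a discrete distribution in which $X\perp Y\mid Z$.*

**Proof** For each edge $i\to j$, we construct a distribution that factorizes according to $G$ and satisfies $X\perp Y\mid Z$ and $i\not\perp j\mid W$, where $W=Pa(j)\setminus i$. We then take the independent product of these distributions, with each node holding the tuple of its states, as in Geiger and Pearl (1993). The product factorizes, and an independence holds in it iff it holds in every factor. So the product has the required properties.

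If the edge is not crossing, let $i$ be a fair bit, let $j=i$, and make all the other nodes constant. One of the sides is then constant.

If the edge is crossing and $j$ has a hidden parent $h$, let $i$ and $h$ be independent fair bits, let $j=i+h$, and make all the other nodes constant.

In the remaining case, $i\in L(B)$ for $B=Pa(j)\cap S$, where $S$ is the side of $i$. Create a free bit $\beta$ at $i$, and apply Lemma 8 to the empty set of checks. We obtain a good system with $\beta+\gamma\equiv0$, where $\gamma$ is a sum of outputs located in $B$. Take the distribution of Lemma 6. Its solutions are defined by pure equations, so its marginal on $O$ is a function of $X\cup Z$ times a function of $Y\cup Z$. Thus $X\perp Y\mid Z$.

Append $\sigma=\beta+\gamma$ to the state of $j$. This preserves the factorization, because $B\subseteq Pa(j)$. It preserves $X\perp Y\mid Z$, because $\sigma\equiv0$ makes $\sigma$ a function of $Z$.

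The zero assignment is a solution. So is the assignment that sets all free bits to one and all outputs to zero. These two solutions agree on $W$ and give different values to $\sigma$. Hence $\sigma$ is not a function of $W$. But it is a function of $j$, and also a function of $i$ and $W$. Therefore $i\not\perp j\mid W$. ■

## 6. An Algorithm for Reading Dependencies

Table 1 shows how to compute a hull. Testing (b) involves recursive calls on sets of smaller rank. By monotonicity, no node of $\Phi(B)$ is ever deleted, so the algorithm returns $\Phi(B)$. The sets $K$ and $L(B)$ are computed by applying their rules until nothing changes. To decide $dep$, we test every crossing edge.

```
Hull(B)
  if B ⊆ A then return A
  D = A ∪ An(B)
  while some node v of D violates (a) or (b) do
    D = D \ v
  return D
```

Table 1: Computing $\Phi(B)$.

**Theorem 10** *The statement $dep(X,Y\mid Z)$ can be decided in polynomial space. It can also be decided in time $2^kn^{O(1)}$, where $k$ is the minimum of $|X|$, $|Y|$ and the size of the largest component of $O$.*

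**Proof** Each call to $\Phi$ or $L$ does polynomial work and makes polynomially many recursive calls. The recursion has depth $O(n)$, which gives the space bound.

For the time bound, store the results of the calls. There are at most $2^{|X|}$ distinct arguments in $X$. Every argument in $Y$ is an initial one or is produced by a call with argument in $X$. So there are $2^{|X|}n^{O(1)}$ distinct arguments, and the same reasoning applies to $Y$. Finally, every argument that is not initial has the form $P(C)\cap X$ or $P(C)\cap Y$, where $C$ is a subset of a component of $O$. ■

Thus the problem is polynomial when one side is a single variable, or when no two observed nodes share a hidden ancestor. The next theorem shows that no complete criterion is polynomial in general, unless P = PSPACE.

**Theorem 11** *Deciding whether $X\not\perp Y\mid Z$ holds in all the discrete distributions with MDI map $G$ is PSPACE-complete, even when $|Z|=1$.*

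**Proof** Membership follows from Theorems 5, 9 and 10. For hardness, let $\psi=\mathsf Q_1\xi_1\cdots\mathsf Q_m\xi_m\,\varphi$ be a quantified Boolean formula, with $\varphi$ in conjunctive normal form. Deciding whether $\psi$ is false is PSPACE-complete (Stockmeyer and Meyer, 1973).

We build a DAG with levels $l=0,\dots,m$. Let $S_l$ be $X$ for even $l$ and $Y$ for odd $l$. Let $\Lambda_l$ consist of a symbol $\top$ and the literals of $\xi_1,\dots,\xi_l$. Level $l$ has a node $a_l^\lambda\in S_l$ for each $\lambda\in\Lambda_l$.

For $l<m$ and each literal $c\in\{\xi_{l+1},\neg\xi_{l+1}\}$, add the nodes $b_{l,c}^\lambda\in S_l$ for $\lambda\in\Lambda_l$, together with $u_{l,c}\in S_l$ and $r_{l,c}\in\bar S_l$. Add one hidden root whose children are $r_{l,c}$ and all the $b_{l,c}^\lambda$. Add the edges

$$a_{l+1}^\lambda\to b_{l,c}^\lambda\to a_l^\lambda\quad(\lambda\in\Lambda_l),\qquad a_{l+1}^c\to b_{l,c}^\top,\qquad u_{l,c}\to r_{l,c}\to o_{l+1}.$$

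Here $o_l$ is the output wire of a monotone circuit whose wires are nodes in $S_l$. For $l<m$, the circuit is a single gate applied to the two nodes $u_{l,c}$. The gate is OR if $\mathsf Q_{l+1}=\exists$, and AND otherwise. For $l=m$, the circuit computes $\varphi$ from the literal nodes $a_m^\lambda$. A gate with output $v$ and inputs $v_1,v_2$ is encoded as follows.

- **OR.** Add $v\to v_1$ and $v\to v_2$.
- **AND.** Add new nodes $e_0\in\bar S_l$ and $e_1,e_2\in S_l$, and the edges $v\to e_0\to e_2\to v_2$ and $e_1\to v_1$. Add a hidden root with children $e_0,e_1$, and another with children $e_1,e_2$.

Finally, let $Z=\{z\}$, and add $i\in X$, $j\in Y$ and the edges $z\to o_0$, $i\to o_0$, $i\to j$ and $a_0^\top\to j$. Directed paths run through the circuits by increasing level, and then through the $a$ and $b$ nodes by decreasing level. So the graph is acyclic. It has polynomial size, and $A=\{z\}$.

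Lemma 2(1) and 2(2) give two rules for $B\subseteq S$ in this graph.

- A node of $S$ is in $\Phi(B)$ iff it is in $B$ or has a child in $\Phi(B)$.
- A node $v\in\bar S$ is in $\Phi(B)$ iff $v\in\Phi(P(C)\cap\bar S)$, where $C$ is its component in $\Phi(B)\cup\{v\}$.

For an assignment $\alpha$ to $\xi_1,\dots,\xi_l$, let $B_\alpha$ consist of $a_l^\top$ and the nodes $a_l^\lambda$ with $\lambda$ true under $\alpha$. We prove by downward induction on $l$ that $o_l\in\Phi(B_\alpha)$ iff the rest of $\psi$ is true under $\alpha$.

First, membership in $\Phi(B_\alpha)$ obeys the gates of level $l$. For OR, this is the first rule. For AND, the first rule shows that $e_1$, $e_2$ and $v$ are members iff $v_1$, $v_2$ and $e_0$ are, respectively. In the second rule applied to $e_0$, the set $P(C)\cap\bar S_l$ is $\{e_0\}$ if both $e_1$ and $e_2$ are members, and it is empty otherwise. So $v$ is a member iff both $v_1$ and $v_2$ are.

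Next, $a_l^\lambda$ is a member iff it is in $B_\alpha$, since otherwise it is not an ancestor of $B_\alpha$. This settles $l=m$. For $l<m$, it follows that $b_{l,c}^\lambda$ is a member iff $a_l^\lambda\in B_\alpha$. In the second rule applied to $r_{l,c}$, we therefore have $P(C)\cap\bar S_l=B_{\alpha c}$, where $\alpha c$ extends $\alpha$ by making $c$ true. Hence

$$u_{l,c}\in\Phi(B_\alpha)\iff r_{l,c}\in\Phi(B_\alpha)\iff r_{l,c}\in\Phi(B_{\alpha c})\iff o_{l+1}\in\Phi(B_{\alpha c}).$$

This completes the induction. At level zero, the same argument applies to $B=\{i,a_0^\top\}$. So $o_0\in\Phi(B)$ iff $\psi$ is true.

Only the two edges into $j$ can be bare, because every other crossing edge points to a node with a hidden parent. There is a directed path from $z$ to $j$ through $a_0^\top$. Copying a fair bit along it, with all other nodes constant, gives $X\perp Y\mid Z$ and $a_0^\top\not\perp j\mid i$. By Theorem 5, the edge $a_0^\top\to j$ is not bare.

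It remains to consider $i\to j$. If $o_0\in\Phi(B)$, then $\{o_0\}$ is a component and $\{o_0\}^+$ contains $z$ and $i$. So $i\in L(B)$. Otherwise, the only component $C$ with $i\in C^+$ is $C=C^+=\{i\}$, and so $i\notin L(B)$. Thus $dep(X,Y\mid Z)$ holds iff $\psi$ is false. ■

## 7. Reading Dependencies from Undirected Graphs

Peña et al. (2009, Section 8) raise the question of whether Bouckaert's criterion identifies all the dependencies shared by the graphoids with a given minimal undirected independence (MUI) map. In this graph, two nodes are adjacent iff they are dependent given all the others, and separation implies independence (Pearl, 1988). The product argument of Theorem 9 answers the question.

**Theorem 12** *Let $G$ be an undirected graph. The following are equivalent.*

1. *$X\not\perp Y\mid Z$ in every graphoid with MUI map $G$.*
2. *$X\not\perp Y\mid Z$ in every strictly positive discrete distribution with MUI map $G$.*
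3. *Some $i\in X$ and $j\in Y$ are adjacent, and no other path between them has all its inner nodes outside $O$.*

**Proof** Statement 1 implies statement 2, because strictly positive distributions are graphoids.

That 3 implies 1 is the base case in the proof of Theorem 5 of Peña et al. (2009), which does not use weak transitivity. We recall the argument. Put $D=O\setminus\{i,j\}$. Let $M$ be the set of hidden nodes reachable from $i$ through hidden nodes, and let $N$ be the set of the other hidden nodes. Separation gives $M\perp j\mid D\cup i$ and $N\perp M\cup i\mid D\cup j$. If $X\perp Y\mid Z$, then $i\perp j\mid D$, and two contractions give $M\cup i\perp N\cup j\mid D$. By weak union, this contradicts the adjacency of $i$ and $j$.

Finally, suppose that 3 fails. For each edge $i-j$, we define a strictly positive distribution on variables with values $\pm1$. If the edge is not crossing, take $p\propto1+ij/2$. If it is crossing, choose another path $i=v_0,\dots,v_k=j$ with hidden inner nodes, and take

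$$p\propto(1-2^{-k}ij)\prod_{l=1}^k\left(1+\tfrac12v_{l-1}v_l\right).$$

Its marginal on $O$ is proportional to $(1-2^{-k}ij)(1+2^{-k}ij)$, which is constant. In both cases $p$ factorizes over the edges of $G$, satisfies $X\perp Y\mid Z$, and makes $i$ and $j$ dependent given all the other nodes. The product of these distributions refutes statement 2. ■

On the path $u-x-y-v$, the dependence $x\not\perp y\mid\emptyset$ is therefore shared by all graphoids. Bouckaert's criterion, as stated by Peña et al. (2009), misses it, because it requires all the neighbors of $x$ or of $y$ to occur in the statement. So the answer to their question is negative, and statement 3 is the exact criterion.

## 8. Discussion

We have shown that $X\not\perp Y\mid Z$ holds in all the discrete distributions with MDI map $G$ iff $G$ has a bare edge. To our knowledge, this is the first criterion for reading dependencies from arbitrary DAGs that is complete in this sense. Theorem 11 explains why it is recursive. Unless NP = PSPACE, no complete criterion can consist in exhibiting a path, a subgraph or any other short certificate that is checkable in polynomial time.

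The closest works are those of Bouckaert (1995) and Peña (2007, 2010), together with the undirected criterion of Peña et al. (2009) and its dual for covariance graphs (Peña, 2013). They assume more about the distribution, which lets them read some dependencies that do not hold in general. Drton et al. (2024) study a DAG with one additional independence by algebraic means, in the Gaussian case and for an independence between two single variables. Theorem 3 is nonparametric and allows an independence between arbitrary sets.

Our completeness theorem has two limits. Its witnesses may need large sample spaces, and they contain zeros. If the sample spaces are prescribed or strict positivity is assumed, then $dep$ remains sound but need not be complete. For instance, in the DAG $x\to y\to z$, intersection forces $x\not\perp y\mid z$, whereas three copies of a fair bit violate it. Characterizing the shared dependencies of DAGs within these smaller classes is not settled by our results.
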